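# XOR Thompson Sampling for Constrained Top-m Identification: Convergence Characterizes Gaussian Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter wants to find the best admissible group of $m$ among $k$ options from noisy measurements. XOR Thompson sampling draws two different candidate groups from the posterior and measures a random option on which they disagree. We ask whether its measurement proportions settle, and how much efficiency it loses.

We prove that, among regular one-parameter exponential families, the proportions have a deterministic limit on every such problem if and only if the rewards are Gaussian. The Gaussian limit minimizes the product of the sample sizes rather than their sum. Its worst-case loss against the optimal allocation lies between $\sqrt k/4$ and $1+\sqrt k/4$. With Bernoulli rewards, the algorithm can imitate fictitious play in any finite two-player game. With positive probability, its confidence exponent can then oscillate forever by any prescribed factor. The convergence known for top-two sampling in best arm identification is thus not a general property of the method.

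# 1 Introduction

When measurements are expensive, it is attractive to let a posterior distribution decide where to spend them. Top-two Thompson sampling [15] does so with little machinery. It draws two plausible but different answers and takes a measurement that helps to tell them apart.

Following a suggestion of Russo, Klein [11] studied this idea for the best $m$ out of $k$ arms. The two answers are sets, and the algorithm measures a uniformly chosen arm of their symmetric difference, or XOR. Klein conjectured that the measurement proportions converge to a constrained optimal allocation.

Nothing in the algorithm requires every $m$-set to be admissible. It runs unchanged when the selected arms must meet diversity quotas, or form a path or a matching. We study it in this generality and address two questions:

- When does the algorithm have a limiting allocation, and what is it?
- How far can it fall behind the best possible allocation?

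Our first contribution is a characterization (Theorem 4.3). For Gaussian rewards, the allocation converges almost surely, whatever the admissible sets, and the limit is a Nash bargaining solution. For **every other** regular exponential family, there are quota constraints and an open set of true means for which no deterministic limit exists.

Our second contribution shows how severe the failure can be. With Bernoulli rewards, the algorithm can simulate fictitious play in an arbitrary matrix game (Theorem 4.4). Its confidence exponent can depend on early luck, or oscillate forever, by an arbitrarily large factor (Corollary 4.5). This happens with independent arms, a correct likelihood and uniform priors.

Our third contribution is the price of the algorithm's simplicity. It never loses more than a factor $2m$ (Proposition 4.2), and this is tight. For Gaussian rewards, the worst-case factor with $k$ arms is $\sqrt k/4$, up to an additive error of one (Theorem 3.2).

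Our counterexamples use constraints and many arms. They make no claim about unconstrained top-$m$ identification, and the behavior they exhibit is shown to have positive probability, not probability one.

Chapter 2 gives the model and earlier work. Chapter 3 studies the Nash allocation, and Chapter 4 analyzes the algorithm. Proofs are collected at the end of each of these two chapters.

# 2 Background

## 2.1 Model

There are $k$ arms and a family $\mathcal F$ of at least two *admissible* subsets of $[k]$, each of size $m$. We assume that every arm belongs to some, but not all, admissible sets. Other arms are never measured and can be deleted.

Rewards are independent and come from one nondegenerate natural exponential family that is *regular*, meaning that its natural parameter space is an open interval. Examples are the Bernoulli, Poisson and exponential distributions, and the Gaussian with known variance. We parametrize the family by its mean, which ranges over an open interval $\Theta$.

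The value of a set is $\theta(S)=\sum_{l\in S}\theta_l$. The true mean vector $\theta^*\in\Theta^k$ is fixed and has a unique best admissible set $S^*$. The priors of the arms are independent and have strictly positive densities on $\Theta$.

## 2.2 Notation

We write $d(\theta\|\theta')$ for the Kullback–Leibler divergence and $\sigma^2(\theta)$ for the variance. After $n$ rounds, $\Pi_n$ is the posterior, $N_{n,l}$ is the number of measurements of arm $l$, and $\bar\psi_n=N_n/n$. An *allocation* is a probability vector on $[k]$.

Let $\alpha_{n,S}$ be the posterior probability that $S$ is the best admissible set, and let $\alpha_{n,l}=\sum_{S\ni l}\alpha_{n,S}$. Ties have posterior probability zero. Every $S\in\mathcal F$ is best on a nonempty open set, so $\alpha_{n,S}>0$. We measure confidence by
$$L_n=-\log(1-\alpha_{n,S^*}),$$
and call $L_n/n$ the *confidence exponent*.

## 2.3 Optimal fixed allocation

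For admissible $S\ne S^*$, put $D_S=S\oplus S^*$ and $H_S=\{\theta\in\Theta^k:\theta(S)\ge\theta(S^*)\}$. For $\psi\in[0,\infty)^k$, the *evidence* against $S$ and the least evidence are
$$C_S(\psi)=\inf_{\theta\in H_S}\sum_l\psi_l\,d(\theta^*_l\|\theta_l),\qquad \Gamma(\psi)=\min_{S\ne S^*}C_S(\psi).$$
These functions are continuous, nondecreasing and homogeneous of degree one. The function $C_S$ depends only on the coordinates in $D_S$. Let $\Gamma^*>0$ be the maximum of $\Gamma$ over allocations, attained at $\psi^*$.

We use the following variant of Russo's Proposition 5 [15]. It is proved in Appendix A.

**Lemma 2.1** *Consider a sequence of data sets of sizes $n\to\infty$. Suppose that for each arm $l$, either its data are eventually constant, or its count tends to infinity and its empirical mean tends to $\theta_l^*$. Then the posterior of each arm of the second kind concentrates at $\theta^*_l$, and*
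$$-\log\Pi_n(H_S)=C_S(N_n)+o(n),\qquad L_n=\Gamma(N_n)+o(n).$$

By the strong law of large numbers, the hypothesis holds almost surely under any sampling rule. Hence $\Gamma^*$ is the best possible limiting exponent.

## 2.4 XOR Thompson sampling

**Algorithm 1** Round $n$, given the posterior $\Pi_{n-1}$

1. Draw $\theta\sim\Pi_{n-1}$ and set $S_1=\arg\max_{S\in\mathcal F}\theta(S)$.
2. Repeat step 1 independently until it returns a set $S_2\ne S_1$.
3. Measure an arm $I_n$ chosen uniformly from $S_1\oplus S_2$, and update the posterior.

When all $m$-sets are admissible, this is Klein's algorithm. If also $m=1$, it is top-two Thompson sampling with a fair coin.

## 2.5 Best arm and top-m identification

For $m=1$, Russo [15] proved convergence to a deterministic allocation with exponent at least $\Gamma^*/2$. Later work covers further priors and reward models [8, 16] and studies fluid limits of top-two rules [1].

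For unconstrained top-$m$ identification, You, Qin, Wang and Yang [19] gave an example in which a top-two rule with a tuned coin misses the optimal exponent. They proposed an adaptive coin, which Qin and You [14] extended to general identification problems.

General families $\mathcal F$ are the subject of combinatorial pure exploration [5, 6, 9]. The closest Thompson sampling result there is due to Wang and Zhu [18]. Their algorithm measures the least sampled arm of an XOR, and its sample bound carries a factor of the largest XOR size.

We know of no earlier result on the limit of Algorithm 1 for general $\mathcal F$. Nor do we know of an example in which top-two Thompson sampling fails to converge although the correct answer is unique.

## 2.6 Fictitious play

Let $A$ be a $q\times q$ cost matrix and $r^\circ$ a probability vector on $[q]$. Given a starting time $n_0$ and strategies $J_{n_0+1},J_{n_0+2},\ldots$, let
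$$r_n=\frac1n\Big(n_0r^\circ+\sum_{t=n_0+1}^ne_{J_t}\Big).\tag{2.1}$$
We call the sequence an *$\eta$-fictitious play from $r^\circ$* if
$$(Ar_n)_{J_{n+1}}\le\min_j(Ar_n)_j+\eta\qquad\text{for all }n\ge n_0.$$
For $\eta=0$ this is Brown's process [4] in a symmetric game. Any two-player game takes this form if a strategy is a pair of moves, one for each player, and the two costs are added. Shapley [17] discovered that fictitious play can cycle.

# 3 The Nash Allocation

In this chapter the rewards are Gaussian, with variance scaled to one. Then
$$C_S(N)=\frac{c_S}{\sum_{l\in D_S}1/N_l},\qquad c_S=\tfrac12\big(\theta^*(S^*)-\theta^*(S)\big)^2.\tag{3.1}$$

## 3.1 Characterization statements

The optimal design $\psi^*/\Gamma^*$ minimizes $\sum_lN_l$ subject to $\Gamma(N)\ge1$. The algorithm will turn out to solve a different problem:
$$N^\times=\arg\min\Big\{\prod_lN_l:\ \Gamma(N)\ge1\Big\},\qquad \psi^\times=\frac{N^\times}{\sum_lN_l^\times}.\tag{3.2}$$
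One can picture the arms bargaining over the variances $1/N_l$ that they may keep. Then (3.2) is Nash's bargaining solution [12], also known as proportional fairness [10]. We call $\psi^\times$ the *Nash allocation*.

**Lemma 3.1** *The minimizer $N^\times$ exists, is unique and satisfies $\Gamma(N^\times)=1$. There are $\lambda_S\ge0$, positive only if $C_S(N^\times)=1$, such that*
$$N_l^\times=\sum_{S:\,l\in D_S}\lambda_S.\tag{3.3}$$
*Moreover, every positive vector $N$ satisfies*
$$\Gamma(N)\le\prod_l(N_l/N^\times_l)^{1/k}.\tag{3.4}$$

Equation (3.3) explains the link with the algorithm. The design is assembled from the XORs of the hardest alternatives, each measured uniformly.

Minimizing the product instead of the sum has a cost, which we determine almost exactly.

**Theorem 3.2** *Every Gaussian instance with $k$ arms satisfies*
$$\frac{\Gamma^*}{\Gamma(\psi^\times)}\le1+\frac{\sqrt k}4.$$
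*For every $k\ge2$, some instance has a ratio of at least $\sqrt k/4$.*

Bertsimas, Farias and Trichakis [3] proved a square-root price of proportional fairness for the sum of utilities. Our objective is the sum of their reciprocals, and our proof uses that the constraints have coefficients zero and one.

## 3.2 An exemplary allocation

Take disjoint sets $S^*$ and $W$ of sizes $m$ and $m-1$, and $b\ge1$ further arms. The admissible sets are $S^*$ and the sets $W\cup\{i\}$, where $i$ is one of the further arms. These are the paths in a network of two routes, one of which ends in $b$ parallel edges. Let the means be one on $S^*$ and zero elsewhere, so that all $c_S$ have a common value $c$.

Put $a=2m-1$, so that $k=a+b$. By symmetry and convexity, both designs have a common value $x$ of $1/N_l$ on $S^*\cup W$ and a common value $y$ elsewhere. The constraint is $ax+y\le c$.

The Nash design has $x=c/k$ and $y=bc/k$, so its total size is $(a+1)k/c$. By Cauchy–Schwarz, the optimal design has total size $(a+\sqrt b)^2/c$. Therefore
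$$\frac{\Gamma^*}{\Gamma(\psi^\times)}=\frac{(a+1)k}{(a+\sqrt{k-a})^2}.\tag{3.5}$$
For fixed $m$, this tends to $2m$ as $k\to\infty$.

## 3.3 Proofs

**Proof (Lemma 3.1)** In the variables $x_l=1/N_l$, we maximize the strictly concave function $\sum_l\log x_l$ subject to $\sum_{l\in D_S}x_l\le c_S$. The feasible region is bounded, because every arm lies in some $D_S$. So there is a unique maximizer, at which some constraint is tight. The Karush–Kuhn–Tucker conditions give (3.3). Inequality (3.4) holds because $N/\Gamma(N)$ is feasible in (3.2). □

**Proof (Theorem 3.2)** Divide both $N^\times$ and $\psi^*/\Gamma^*$ by $\sum_S\lambda_S$, and call the resulting positive vectors $N$ and $M$. We must bound $\sum_lN_l/\sum_lM_l$.

Let $D$ be a random set that equals $D_S$ with probability proportional to $\lambda_S$. By Lemma 3.1 and feasibility of the optimal design,
$$\Pr[l\in D]=N_l,\qquad \sum_{l\in D}\frac1{M_l}\le\sum_{l\in D}\frac1{N_l}\quad\text{almost surely}.\tag{3.6}$$
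Let $U=\{l:M_l\ge N_l\}$ and $V=[k]\setminus U$. If $V$ is empty, there is nothing to prove. By (3.6), $D$ always meets $U$, so $\sum_UN_l\ge1$. Define
$$G=\sum_{l\in V}(N_l-M_l),\qquad X=\sum_{l\in D\cap V}\Big(\frac1{M_l}-\frac1{N_l}\Big),\qquad Y=\sum_{l\in D\cap U}\frac1{M_l},$$
and $J=\mathbb E\sqrt X>0$. Taking expectations in (3.6) gives $\mathbb EX+\mathbb EY\le k$. Hence $0<\mathbb EY\le k-J^2$.

We first bound the size of $M$ on $V$. There, $z_l=1-M_l/N_l$ lies in $(0,1)$, and Cauchy–Schwarz gives
$$\Big(\sum_{D\cap V}z_l\Big)^2\le\sum_{D\cap V}\frac{z_l}{M_l}\sum_{D\cap V}z_lM_l\le X\sum_VM_l.$$
Taking square roots and then expectations yields $\sum_VM_l\ge G^2/J^2$.

We next bound its size on $U$. By (3.6),
$$X\le\sum_{D\cap U}\frac1{M_l}\Big(\frac{M_l}{N_l}-1\Big)\le Y\sum_{D\cap U}\Big(\frac{M_l}{N_l}-1\Big).$$
Dividing by $Y$, taking expectations and applying Cauchy–Schwarz gives
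$$\sum_U(M_l-N_l)\ge\mathbb E\frac XY\ge\frac{J^2}{\mathbb EY}\ge\frac{J^2}{k-J^2}.$$
Thus $\sum_UM_l\ge k/(k-J^2)$. Together,
$$\sum_lM_l\ge\frac{G^2}{J^2}+\frac k{k-J^2}\ge\frac{(G+\sqrt k)^2}k\ge\frac{4G}{\sqrt k}.$$
Since $\sum_lN_l\le\sum_lM_l+G$, the upper bound follows.

For the lower bound, choose an odd $a\in[1,k-1]$ with $|a-\sqrt k|\le1$. Then $(a+\sqrt k)^2\le4a\sqrt k+1\le4(a+1)\sqrt k$, so (3.5) is at least $\sqrt k/4$. □

# 4 XOR Thompson Sampling in the Long Run

Section 4.1 states the main results. Section 4.2 introduces the constraints used in our counterexamples, and Section 4.3 contains the proofs.

## 4.1 Analysis

We start with what holds for every reward family. Call round $n+1$ *$\xi$-greedy* if
$$S_1=S^*\qquad\text{and}\qquad C_{S_2}(\bar\psi_n)\le\Gamma(\bar\psi_n)+\xi.$$
Given $S_1=S^*$, the second candidate equals $S$ with probability $\alpha_{n,S}e^{L_n}\le\Pi_n(H_S)e^{L_n}$. So, given the past, the round fails to be $\xi$-greedy with probability at most
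$$e^{-L_n}+\sum_{S:\,C_S(\bar\psi_n)>\Gamma(\bar\psi_n)+\xi}\Pi_n(H_S)\,e^{L_n}.\tag{4.1}$$

**Lemma 4.1** *Almost surely, $\alpha_{n,S^*}\to1$, and for every $\xi>0$ all but $o(n)$ of the first $n$ rounds are $\xi$-greedy.*

This suffices for an exponential rate, whether or not the allocation converges.

**Proposition 4.2** *Almost surely, $\liminf_nL_n/n\ge\Gamma^*/(2m)$.*

For $m=1$ this recovers Russo's factor two. The counting argument behind it is the one used for randomized vertex cover [13].

We now state the main theorem.

**Theorem 4.3**

1. *If the rewards are Gaussian, then on every instance, almost surely,*
$$\bar\psi_n\to\psi^\times\qquad\text{and}\qquad L_n/n\to\Gamma(\psi^\times).$$
2. *For every other regular exponential family, there are a family $\mathcal F$ and two disjoint closed sets of allocations with the following property. For any priors, there is a nonempty open set of true means on which, for each of the two sets, $\bar\psi_n$ eventually stays in that set with positive probability.*

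*Thus Algorithm 1 has a deterministic limiting allocation on all instances if and only if the rewards are Gaussian.*

By part 1, Theorem 3.2 describes the actual loss of the algorithm, and (3.5) shows that Proposition 4.2 is tight. Since part 2 holds on an open set, assuming distinct means does not remove the problem.

For Bernoulli rewards we can say much more.

**Theorem 4.4** *Let the rewards be Bernoulli, let $A$ be a $q\times q$ matrix of positive integers, and let $\eta\in(0,1)$. There are a constant $\kappa>0$ and a family $\mathcal F$, consisting of a set $S^*$ and sets of $q$ types, with the following property.*

*For any priors, there is a nonempty open set of true means with best set $S^*$ such that, for each of them, every $r^\circ$ and all large $n_0$, with positive probability:*

1. *the types $J_n$ of the second candidates in rounds $n>n_0$ form an $\eta$-fictitious play from $r^\circ$;*
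2. *for all $n\ge n_0$,*
$$\Big|\frac{L_n}{\kappa n}-\min_j(Ar_n)_j\Big|\le\eta.$$

**Corollary 4.5** *For every integer $K\ge2$, each of the following occurs for Bernoulli rewards with uniform priors, for some $\mathcal F$ and an open set of true means.*

1. *For some $\gamma>0$, the events $\limsup L_n/n\le\gamma$ and $\liminf L_n/n\ge K\gamma$ both have positive probability.*
2. *With positive probability, $\limsup L_n/n\ge K\liminf L_n/n>0$, and $\bar\psi_n$ does not converge.*

## 4.2 Quota families

Partition the arms into classes, each contained in $S^*$ or disjoint from it. Fix $q$ distinct vectors of quotas $(s_{ij})_i$, where $1\le s_{ij}\le|\text{class }i|$. A set $S$ has *type $j$* if $D_S$ contains exactly $s_{ij}$ arms of each class $i$. We require each type to remove as many arms from $S^*$ as it adds. The *quota family* consists of $S^*$ and all sets of these types.

Such a family lists the permitted compositions of the selected group. Its best member is found by sorting within classes.

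Choosing a uniform set of type $j$ and then a uniform arm of its XOR gives the allocation
$$v^j_l=\frac{s_{ij}}{|\text{class }i|\sum_{i'}s_{i'j}}\qquad(l\in\text{class }i).$$
Let $v(r)=\sum_jr_jv^j$. Fix a mean vector $\theta^\circ$ that is constant on classes and makes $S^*$ uniquely best. Let $E_j(r)$ be the evidence $C_S(v(r))$, computed at $\theta^\circ$, against any set $S$ of type $j$.

The next proposition reduces the algorithm to these $q$ functions. It follows the principle from stochastic approximation that a process started late stays close to its mean dynamics [2].

**Proposition 4.6** *For every $\delta>0$ there is a neighborhood $\mathcal U$ of $\theta^\circ$ with the following property. For every $\theta^*\in\mathcal U$, every $r^\circ$ and all large $n_0$, with positive probability all rounds after $n_0$ have $S_1=S^*$, and for all $n\ge n_0$,*
$$\|\bar\psi_n-v(r_n)\|_\infty\le\delta,\tag{4.2}$$
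$$E_{J_{n+1}}(r_n)\le\min_jE_j(r_n)+\delta,\tag{4.3}$$
$$\big|L_n/n-\min_jE_j(r_n)\big|\le\delta.\tag{4.4}$$
*Here $J_n$ is the type of $S_2$ in round $n$, and $r_n$ is given by (2.1).*

## 4.3 Proofs

**Proof (Lemma 4.1)** Let $\mathcal I$ be the set of arms measured finitely often. The first two posterior draws of round $n+1$ disagree on arm $l$ with probability $2\alpha_{n,l}(1-\alpha_{n,l})$. So $l$ is measured with conditional probability at least $\alpha_{n,l}(1-\alpha_{n,l})/m$. By the conditional Borel–Cantelli lemma,
$$\alpha_{n,l}(1-\alpha_{n,l})\to0\qquad(l\in\mathcal I).$$

The set $S^*$ is best throughout some box around $\theta^*$. The posterior probability of this box stays bounded away from zero, because arms outside $\mathcal I$ concentrate and arms in $\mathcal I$ eventually have fixed positive densities. Hence $\liminf\alpha_{n,S^*}>0$. It follows that, for $l\in\mathcal I$, $\alpha_{n,l}$ tends to one if $l\in S^*$ and to zero otherwise.

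Thus $\alpha_{n,S}\to0$ whenever $D_S$ meets $\mathcal I$. For any other $S\ne S^*$, concentration gives $\Pi_n(H_S)\to0$. So $\alpha_{n,S^*}\to1$.

Together with Lemma 2.1, this shows that (4.1) tends to zero. The second claim follows from the strong law for bounded martingale differences. □

**Proof (Proposition 4.2)** In each $\xi$-greedy round $t$, mark an arm $l_t\in D_{S_2}$ that minimizes $N_{t-1,l}/\psi_l^*$ among those with $\psi_l^*>0$. Such an arm exists since $C_{S_2}(\psi^*)>0$. For $t\le n$, monotonicity and homogeneity give
$$\frac{N_{t-1,l_t}}{\psi^*_{l_t}}\,\Gamma^*\le C_{S_2}(N_{t-1})\le\Gamma(N_n)+\xi n.$$
So, up to time $n$, arm $l$ is both marked and measured at most $1+\psi_l^*(\Gamma(N_n)+\xi n)/\Gamma^*$ times.

The marked arm is measured with conditional probability at least $1/(2m)$. Lemma 4.1 and the martingale strong law now give
$$\frac n{2m}-o(n)\le k+\frac{\Gamma(N_n)+\xi n}{\Gamma^*}.$$
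Divide by $n$, let $n\to\infty$ and then $\xi\to0$, and apply Lemma 2.1. □

**Proof (Theorem 4.3, part 1)** Consider the arithmetic and geometric means
$$a(N)=\frac1k\sum_l\frac{N_l}{N_l^\times},\qquad g(N)=\prod_l\Big(\frac{N_l}{N_l^\times}\Big)^{1/k}.$$
We show that $a-g$ has no upward drift in the limit.

By (3.1), $N_l\ge\Gamma(N)/\max_Sc_S$ for every arm. Proposition 4.2 and Lemma 2.1 therefore give a deterministic $b>0$ such that, almost surely, eventually $\Gamma(N_n)\ge bn$ and all $N_{n,l}\ge bn$. From then on, measuring arm $l$ in round $n+1$ changes $a-g$ by
$$\frac1k\Big(\frac1{N_l^\times}-\frac{g(N_n)}{N_{n,l}}\Big)+O(1/n),\tag{4.5}$$
which is bounded by a deterministic constant.

Suppose the round is $\xi$-greedy with $S_2=S$. By (3.1), feasibility of $N^\times$ and (3.4),
$$\sum_{l\in D_S}\Big(\frac1{N_l^\times}-\frac{g(N_n)}{N_{n,l}}\Big)\le c_S\Big(1-\frac{\Gamma(N_n)}{C_S(N_n)}\Big)\le\frac{c_S\,\xi}b.$$
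The arm is uniform on $D_S$. So, given the past and the two candidates, the expectation of (4.5) is at most $O(\xi)+O(1/n)$.

The other rounds number $o(n)$. Apply the martingale strong law to the increments, truncated at the deterministic bound. Truncation affects only finitely many rounds, so
$$\limsup_n\big(a(\bar\psi_n)-g(\bar\psi_n)\big)\le O(\xi).$$
Since $\xi$ is arbitrary, every limit point $\psi$ of $\bar\psi_n$ attains equality in the inequality of arithmetic and geometric means. Hence $\psi$ is proportional to $N^\times$. Lemma 2.1 gives the exponent. □

**Proof (Proposition 4.6)** In this proof, evidence and greediness refer to $\theta^\circ$. Let $2b>0$ be the smallest coordinate of any $v^j$. Let $P$ be the compact set of allocations with all coordinates at least $b$. Choose $\delta'\in(0,\min(b,\delta)]$ such that each $C_S$ changes by at most $\delta/4$ between allocations at sup-distance at most $\delta'$.

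*Balance within classes.* Let $\psi\in P$, and let $l,l'$ be arms of one class with $\psi_l\ge\psi_{l'}+\delta'/4$. Suppose $D_S$ contains $l$ but not $l'$. Exchanging the two arms gives an admissible set $S'$. By the strict monotonicity in Appendix A.1, $C_{S'}(\psi)<C_S(\psi)$. Compactness therefore gives $\xi\in(0,\delta/2]$ such that, for all such $\psi,l,l'$ and all $S\neq S^*$,
$$C_S(\psi)\le\Gamma(\psi)+\xi\ \text{ and }\ l\in D_S\quad\Longrightarrow\quad l'\in D_S.\tag{4.6}$$

*Uniform posterior estimates.* For every $\xi'>0$ there is $\zeta>0$ such that
$$|\log\Pi_n(H_S)+C_S(N_n)|\le\xi'n$$
for all sufficiently large data sets with $\bar\psi_n\in P$ and all empirical means within $\zeta$ of $\theta^\circ$. Otherwise, a sequence of counterexamples would contradict Lemma 2.1.

Take $\xi'$ small compared with $\xi$ and $\min_P\Gamma>0$. For all sufficiently large such data sets, $|L_n/n-\Gamma(\bar\psi_n)|\le\xi$, and (4.1) is at most $e^{-cn}$ for a constant $c>0$. Let $\mathcal U$ be a neighborhood of $\theta^\circ$ of radius at most $\zeta/2$ on which $S^*$ is uniquely best.

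*A late start.* Generate the reward sequence of each arm in advance. For large $n_0$, with positive probability every empirical mean of at least $bn_0$ initial rewards is within $\zeta/2$ of its true mean. Condition on such sequences.

Every arm has positive probability of being measured in every round. So, with positive probability,
$$\|N_{n_0}-n_0v(r^\circ)\|_\infty\le1.$$
Condition on such a start. Write $D_t$ for the XOR in round $t$, and define the martingales
$$M_{n,l}=\sum_{t=n_0+1}^n\Big(\mathbb I[I_t=l]-\frac{\mathbb I[l\in D_t]}{|D_t|}\Big).$$
By Azuma's inequality and union bounds, for large $n_0$ the following hold together with probability at least $1/2$:

- $|M_{n,l}|\le\delta'n/10$ for all $n\ge n_0$ and all $l$;
- every round $n+1>n_0$ with $\bar\psi_n\in P$ is $\xi$-greedy.

We work on this event and take $n_0>8/\delta'$.

*Induction.* We claim that $\|\bar\psi_n-v(r_n)\|_\infty\le\delta'$ for all $n\ge n_0$. This holds at $n_0$, and it implies $\bar\psi_n\in P$. Suppose it holds before time $n$. Then rounds $n_0+1,\dots,n$ are $\xi$-greedy.

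An XOR of type $j$ contains exactly $s_{ij}$ arms of class $i$. So the average of $N_n-nv(r_n)$ over any class has absolute value at most $1+\delta'n/10$.

Now take $l,l'$ in one class. Let $t\in[n_0,n]$ be the last time with $N_{t,l}-N_{t,l'}<\delta't/4$. It exists because $n_0$ qualifies. By (4.6), each XOR in rounds $t+2,\dots,n$ that contains $l$ also contains $l'$. Hence
$$N_{n,l}-N_{n,l'}\le\delta'n/4+1+4\delta'n/10.$$
Adding the two bounds gives $\|N_n-nv(r_n)\|_\infty\le2+3\delta'n/4\le\delta'n$. This proves the claim and (4.2).

The errors in (4.3) and (4.4) are then at most $\xi+\delta/2$ and $\xi+\delta/4$, respectively. Both are at most $\delta$. □

**Proof (Theorem 4.3, part 2)** We construct a quota family with two types such that $v^1\ne v^2$ and
$$E_1(e_1)<E_2(e_1),\qquad E_2(e_2)<E_1(e_2).\tag{4.7}$$
This suffices. Apply Proposition 4.6 with $r^\circ=e_j$, taking $\delta$ smaller than both margins and than $\|v^1-v^2\|_\infty/2$. Then (4.3) forces type $j$ forever, and (4.2) keeps $\bar\psi_n$ within $\delta$ of $v^j$.

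The idea is to combine a small XOR, which feels the non-quadratic shape of $d$, with a large XOR, which does not.

*The small XOR.* Fix $\theta_0\in\Theta$. Put $\sigma^2=\sigma^2(\theta_0)$ and $f(y)=d(\theta_0\|\theta_0+y)$. Then $f'(y)=y/\sigma^2(\theta_0+y)$. So $f$ is increasing for $y\ge0$, strictly convex on some interval $[0,y_0]$, and asymptotic to $y^2/(2\sigma^2)$ at zero.

Suppose that $f(y)=4f(y/2)$ throughout $(0,y_0)$. Iterating gives $f(y)=y^2/(2\sigma^2)$, so the variance is constant on an interval. The log-partition function is analytic, so it would be quadratic and the family Gaussian. Hence there is $g_1\in(0,y_0)$ with $f(g_1)\ne4f(g_1/2)$.

For $z,\rho>0$ define
$$F_1(z,g)=\min_{0\le y\le g}\big(zf(y)+f(g-y)\big),\qquad\Phi_\rho(z)=(1+\rho/z)F_1(z,g_1).$$
The minimizer for $g=g_1$ is unique, so $\Phi_1$ is continuously differentiable. It is not constant, since $\Phi_1(1)=4f(g_1/2)$ and $\Phi_1(z)\to f(g_1)$ as $z\to\infty$. Pick a rational $u>0$ with $\Phi_1'(u)\ne0$. Direct calculation gives
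$$\frac{\Phi_\rho(u\rho)}{\Phi_\rho(u)}=\frac{\Phi_1(u\rho)}{\Phi_1(u)}\cdot\frac{\rho(1+u)^2}{\rho(1+u)^2+u(\rho-1)^2}.$$
The first factor has nonzero derivative at $\rho=1$, and the second is $1-O((\rho-1)^2)$. We can therefore fix a rational $\rho$ near one and a number $c$ with
$$\Phi_\rho(u)<c<\Phi_\rho(u\rho).\tag{4.8}$$

*The large XOR.* Let $Q$ be large, with $Q$ and $Q\rho$ integers, and put $g_2=\sigma\sqrt{2cQ}$. Take $Q\rho$ weights $w_l=z$ and $Q$ weights $w_l=1$, and define
$$F_2(z,g)=\min\Big\{\sum_lw_lf(y_l):\ y_l\ge0,\ \theta_0+y_l\in\Theta,\ \sum_ly_l\ge g\Big\}.$$
We claim that, for large $Q$,
$$F_2(u\rho,g_2)<F_1(u\rho,g_1),\qquad F_2(u,g_2-1)>F_1(u,g_1).\tag{4.9}$$
Put $t=g_2/(\sigma^2Q(1+\rho/z))$, which tends to zero. The choice $y_l=t\sigma^2/w_l$ has sum $g_2$, and its cost tends to $c/(1+\rho/z)$. With $z=u\rho$ and (4.8), this proves the first inequality.

Suppose the second fails for arbitrarily large $Q$, and take $z=u$. A minimizer then costs at most $F_1(u,g_1)\le\min(u,1)f(g_1)$, so all $y_l\le g_1$. For $w\in\{u,1\}$, as $t\to0$,
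$$\max_{0\le y\le g_1}\big(ty-wf(y)\big)=(1+o(1))\frac{t^2\sigma^2}{2w}.$$
The cost is therefore at least
$$t(g_2-1)-(1+o(1))\frac{t^2\sigma^2Q(1+\rho/u)}2\ \longrightarrow\ \frac c{1+\rho/u}.$$
By (4.8) this limit exceeds $F_1(u,g_1)$, a contradiction.

*The instance.* Let $m=Q(1+\rho)$ and $\tau=(g_2-g_1)/(m-2)$, which tends to zero as $Q\to\infty$. Use the following four classes, the first two of which form $S^*$.

| Class | Size | Mean | Type 1 quota | Type 2 quota |
|---|---|---|---|---|
| 1 | $1$ | $\theta_0+g_1-\tau$ | $1$ | $1$ |
| 2 | $m-1$ | $\theta_0+\tau$ | $1$ | $m-1$ |
| 3 | $K$ | $\theta_0$ | $1$ | $Q\rho$ |
| 4 | $uK$ | $\theta_0$ | $1$ | $Q$ |

Fix $Q$ so large that (4.9) holds and all means lie in $\Theta$. A set of type $i$ is worse than $S^*$ by exactly $g_i$. By continuity, choose $\varepsilon\in(0,\min(1,g_1))$ with $F_2(u\rho,g_2)<F_1(u\rho,g_1-\varepsilon)$.

Now let $K\to\infty$, with $K$ and $uK$ integers. Under $v^j$, an arm of class 4 has weight $\omega_j=O(1/K)$. An arm of class 3 has weight $z_j\omega_j$, where $z_1=u$ and $z_2=u\rho$. In particular, $v^1\ne v^2$. Every arm of $S^*$ has weight at least $1/(4m)$.

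Leaving the means in $S^*$ unchanged shows that $E_i(e_j)\le\omega_jF_i(z_j,g_i)$, which tends to zero. For large $K$, a minimizer defining $E_i(e_j)$ therefore moves the means in $S^*$ by at most $\varepsilon$ in total. The added arms must make up the rest of the gap, so
$$F_i(z_j,g_i-\varepsilon)\le E_i(e_j)/\omega_j\le F_i(z_j,g_i).$$
With (4.9) and the choice of $\varepsilon$, this gives (4.7). □

**Proof (Theorem 4.4)** We construct a quota family such that, for all $r$ and $j$,
$$\kappa\big((Ar)_j-\eta/2\big)\le E_j(r)\le\kappa(Ar)_j.\tag{4.10}$$
The theorem then follows from Proposition 4.6 with $\delta=\kappa\eta/2$.

The measurement level of a class $O_j$ will record $(Ar)_j$. The evidence against type $j$ will depend almost only on that class: earlier classes are measured too precisely to matter, and later classes contribute too few arms.

*The instance.* Let $B$ be the largest entry of $A$, and take an integer $R\ge24B^2/\eta$. Put $h_j=4BR^{q+2j}$ and $h=h_q$. For a small $\varepsilon\in(0,1/2)$, chosen last, the classes are as follows.

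- The set $S^*$ consists of classes $V$ and $Z$, each of size $h$, with means $1-\varepsilon$ and $\varepsilon$.
- Outside $S^*$ lie classes $O_0,\dots,O_q$, all with mean $\varepsilon$. Their sizes are $|O_0|=h$ and $|O_i|=A_{ii}h^2$ for $i\ge1$.

A set of type $j$ adds
$$s_{ij}=2A_{ij}R^{q+2j-i}$$
arms from $O_i$, for each $i\ge1$. These number at most $h_j/2$, and arms from $O_0$ bring the total added to $h_j$. It removes $g_j=s_{jj}/2$ arms of $V$ and $h_j-g_j$ arms of $Z$. All quotas are positive and at most the class sizes. The set is worse than $S^*$ by $g_j(1-2\varepsilon)>0$.

Under $v(r)$, each arm of $O_i$ with $i\ge1$ has weight
$$p_i=\frac{(Ar)_i\,R^{-i}}{4BA_{ii}h^2}\le\frac1{4h^2}.$$
Arms of $V$ and $O_0$ have weight at least $1/(2h^2)$. Also, $p_i/p_j\ge R/B^2\ge2$ for $1\le i<j$. Hence every arm of $V,O_0,\dots,O_{j-1}$ has weight at least $2p_j$. With $\kappa=R^q\log2/(2Bh^2)$, we have
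$$s_{jj}\,p_j\log2=\kappa(Ar)_j.\tag{4.11}$$

*Upper bound.* Let $S$ have type $j$. Raise the means of its $s_{jj}$ arms in $O_j$ to $1/2$. This adds $g_j(1-2\varepsilon)$ to its value and closes the gap exactly. Since $d(\varepsilon\|1/2)\le\log2$, equation (4.11) gives the upper bound in (4.10).

*Lower bound.* Let $\theta\in H_S$. Put $y_l=\theta_l$ for added arms and $y_l=1-\theta_l$ for removed arms of $V$. The following sums run over these arms. The removed arms of $Z$ have nonnegative means, so $\sum y_l\ge g_j$.

Let $\phi(y)=-\log(1-y)$, and let $\mathrm{Ent}$ be the binary entropy. The divergence of each of these arms is
$$d(\varepsilon\|y_l)\ge(1-\varepsilon)\phi(y_l)-\mathrm{Ent}(\varepsilon).$$
Write $\psi=v(r)$. Using the tangents of $\phi$ at $0$ and $1/2$, and then $\phi\ge0$, we obtain
$$\psi_l\phi(y_l)\ge\begin{cases}2p_jy_l,&l\in V\cup O_0\cup\dots\cup O_{j-1},\\ 2p_jy_l-p_j(1-\log2),&l\in O_j,\\ 2p_jy_l-2p_j,&l\in O_{j+1}\cup\dots\cup O_q.\end{cases}$$
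We have $2g_j=s_{jj}$ and $\sum_{i>j}s_{ij}\le2Bs_{jj}/R$. Summing therefore gives
$$\sum\psi_l\phi(y_l)\ge s_{jj}p_j\Big(\log2-\frac{4B}R\Big)\ge\kappa\Big((Ar)_j-\frac{6B^2}R\Big)\ge\kappa\Big((Ar)_j-\frac\eta4\Big).$$
Thus $E_j(r)\ge(1-\varepsilon)\kappa((Ar)_j-\eta/4)-\mathrm{Ent}(\varepsilon)$. The constant $\kappa$ does not depend on $\varepsilon$, so a sufficiently small $\varepsilon$ gives (4.10). □

**Proof (Corollary 4.5)** We apply Theorem 4.4 with $\eta=1/4$.

For part 1, take
$$A=\begin{pmatrix}1&4K\\4K&2K\end{pmatrix}.$$
An $\eta$-fictitious play from $e_j$ plays $j$ forever. So $L_n/(\kappa n)$ stays at most $5/4$ from $e_1$, and at least $2K-1/4$ from $e_2$. Take $\gamma=5\kappa/4$.

For part 2, we use a rock–paper–scissors game of the kind analyzed in [7]. Let $c=(2,\,5K+2,\,2)$ and $M=48c_2$. With indices modulo three, put
$$A_{jj}=c_j,\qquad A_{j+1,j}=c_j-1,\qquad A_{j+2,j}=c_j+M.$$
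Write $(x_1,x_2,x_3)$ for the current vector $r_n$. Then $(Ar_n)_i=\langle c,x\rangle+u_i$, where $u_i=Mx_{i+1}-x_{i-1}\ge-1$. In particular,
$$u_1-u_2=M(x_2-x_3)+x_1-x_3,\qquad u_3-u_2=M(x_1-x_3)+x_1-x_2.$$
Start at a time $n_0\ge4$ from a point with
$$x_1\ge1/3,\qquad x_2\ge1/3,\qquad x_3\le1/6.\tag{4.12}$$

While only strategy 2 is played, we have $x_3\le x_1/2$ and $x_2-x_3\ge1/6$. Both differences above are then at least one as long as $x_1\ge4/M$. So strategy 2 is forced until $x_1<4/M$. At that time $x_3<2/M$, and hence
$$x_2>1-6/M,\qquad u_2<2.\tag{4.13}$$

Afterwards, as long as $x_3<1/3$ and $x_1<4/M$, we have $x_2>1/2$ and $u_1-u_2>1$. So strategy 1 is not played and $x_1$ keeps decreasing. If this lasted forever, $x_1$ would tend to zero, and eventually
$$u_2-u_3=x_2+Mx_3-(M+1)x_1>1/4.$$
Strategy 3 would then be forced and $x_3$ would tend to one, a contradiction.

At the first time with $x_3\ge1/3$, we have $x_3<1/3+1/n$ and $x_1<1/24$, so $x_2\ge1/3$. This is (4.12) with the indices shifted by one. The cost differences are cyclically symmetric, so every cyclic shift of (4.13) occurs infinitely often.

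At the times when (4.13) holds for strategy 1, the least cost is at most $4+1/8$. When it holds for strategy 2, the least cost is at least $c_2-9/8$. Theorem 4.4 gives
$$\liminf L_n/n\le5\kappa,\qquad\limsup L_n/n\ge5K\kappa.$$
The lower limit is positive by Proposition 4.2. By Lemma 2.1, convergence of $\bar\psi_n$ would imply convergence of $L_n/n$, so $\bar\psi_n$ does not converge. □

# 5 Conclusion

Under any constraints, XOR Thompson sampling finds the best set at an exponential rate. A deterministic limiting allocation is guaranteed only for Gaussian rewards. There the algorithm minimizes the product of the sample sizes, at a worst-case price of $\sqrt k/4+O(1)$. For every other regular family, measuring one kind of alternative can keep that same kind the hardest to refute, so the outcome depends on the early history.

Three questions remain open. We do not know whether non-convergence can have probability one, whether every non-Gaussian family admits cycles, or whether cycles already occur for paths or matchings.

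# A Appendix

## A.1 Facts about the exponential family

Let $\nu(\theta)$ be the natural parameter corresponding to the mean $\theta$. We use the standard identities
$$\partial_\theta d(\theta_0\|\theta)=\frac{\theta-\theta_0}{\sigma^2(\theta)},$$
$$d(\mu\|\theta)=d(\mu\|\theta_0)+d(\theta_0\|\theta)+(\mu-\theta_0)\big(\nu(\theta_0)-\nu(\theta)\big).\tag{A.1}$$
In a regular family, $d(\theta_0\|\theta)\to\infty$ as $\theta$ approaches either end of $\Theta$.

*Continuity.* As an infimum of linear functions, $C_S$ is upper semicontinuous. If $\psi^n\to\psi$, then for every $\varepsilon>0$ eventually $\psi^n\ge(1-\varepsilon)\psi$. Monotonicity and homogeneity give lower semicontinuity.

*Strict monotonicity.* For positive $\psi$, the infimum defining $C_S(\psi)$ is attained at some $\theta$. By the Lagrange conditions, $\psi_l|\theta_l-\theta_l^*|/\sigma^2(\theta_l)$ has the same value for all $l\in D_S$. This value is nonzero because $\theta^*\notin H_S$. Hence $C_S(\psi)>0$, and lowering $\psi_l$ for any $l\in D_S$ strictly lowers $C_S$.

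## A.2 Posterior probabilities

**Proof (Lemma 2.1)** Apply (A.1) with $\theta_0=\theta_l^*$ and $\mu=\theta^*_l\pm c$, for a small fixed $c>0$. Since $d\ge0$, this bounds $|\nu(\theta_l^*)-\nu(\theta)|$ by a constant times $1+d(\theta_l^*\|\theta)$. Using (A.1) again, as $\mu\to\theta_l^*$,
$$|d(\mu\|\theta)-d(\theta_l^*\|\theta)|\le o(1)\big(1+d(\theta_l^*\|\theta)\big)\qquad\text{uniformly in }\theta.$$

Consider an arm of the second kind, with count $N$ and empirical mean $\mu$. Its posterior has density proportional to $e^{-Nd(\mu\|\theta)}$ with respect to its prior. The normalizer is at most one. Integrating over small neighborhoods of $\theta_l^*$ shows that it is at least $e^{-o(N)}$. The logarithm of the density therefore equals
$$-Nd(\theta^*_l\|\theta)+o(N)\big(1+d(\theta_l^*\|\theta)\big),\tag{A.2}$$
uniformly in $\theta$. This proves concentration.

It suffices to prove the estimate for $H_S$ along subsequences on which $N_n/n$ converges to some $\psi$. As reference measure, use the priors for arms of the second kind and the final posteriors for arms of the first kind. This is a fixed probability measure with full support. Let $N'_n$ be $N_n$ with the counts of the first kind set to zero, so that also $N'_n/n\to\psi$.

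By (A.2), the posterior density on $H_S$ is at most $\exp(-(1-o(1))C_S(N_n')+o(n))$. Hence $\Pi_n(H_S)\le\exp(-nC_S(\psi)+o(n))$.

Conversely, for every $\varepsilon>0$, the set $H_S$ contains a compact box with nonempty interior on which $\sum_l\psi_ld(\theta_l^*\|\theta_l)\le C_S(\psi)+\varepsilon$. Integrating the density over this box gives $\Pi_n(H_S)\ge\exp(-n(C_S(\psi)+\varepsilon)-o(n))$.

Continuity of $C_S$ yields the first estimate. The second follows because $1-\alpha_{n,S^*}$ is the posterior probability of the finite union of the sets $H_S$. □
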